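# AN ENTROPY LAW FOR ADAPTIVE CLINICAL TRIALS WITH A RANDOM HORIZON AND A SMOOTH PRIOR

Claude

*Autonomous unpublished manuscript*

**Summary**

Each of a random number $M$ of patients receives one of $K$ treatments, chosen by an arbitrary adaptive rule. The responses come from a one-parameter exponential family, the prior for the $K$ means has a positive Lipschitz density on a compact cube, and $M$ is independent of the means and the responses. The least expected loss is found to within $o(\log m)$, uniformly over all distributions of $M$ with $E(M)\le m$. It is an average of fixed-horizon risks, taken at an explicit "effective horizon". An index rule that does not involve the prior attains it to this accuracy. If $m=E(M)$ and $E\log^2(M/m)=o(\log m)$, the shape of the distribution enters through one number: the least cross-entropy of $M$ relative to a distribution with nonincreasing hazard.

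*AMS subject classifications:* 62L05, 62C10, 60G40.

*Key words and phrases:* Clinical trials, random horizon, Bayes risk, bandit problems, discount sequences, entropy.

## 1. Introduction.

The best way to run a clinical trial depends on how many patients it will affect, and this number is seldom known. Simons, in *A random horizon model for sequential clinical trials*, made it a random variable $M$. He solved the problem exactly for paired testing followed by a single switch, a two-point prior, and a geometric $M$. He expected this case to be informative about the general one, and his computations suggested that a rough estimate of $E(M)$ is all one needs.

This leaves a basic question. *What is it about the distribution of the horizon that determines the risk, and how should a trial use it?*

The question is answered here for $K$ treatments, unrestricted adaptive allocation, exponential family responses, and a prior with a positive Lipschitz density on a compact cube. The horizon is independent of everything else and has a finite mean. Its distribution is otherwise arbitrary.

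Replace the hazard of $M$ by its nonincreasing isotonic regression, and call the reciprocal $\lambda_t$ the *effective horizon* at time $t$. With explicit constants $A>0$ and $B$, put

$$W(\lambda)=A\{(\log\lambda)^2-3\log\lambda\,\log\log\lambda\}+B\log\lambda,\qquad W(1)=0. \tag{1}$$

The main result is that the Bayes risk equals

$$E\,W(\lambda_M)+o(\log m),$$

uniformly over all horizons with $E(M)\le m$. It has three consequences, each valid to this accuracy.

* The risk for any horizon is an average of risks for geometric horizons. In this sense the geometric case does determine the general one.
* If $M$ is new better than used in expectation, only its mean matters. Fixed and geometric horizons are examples.
* If $m=E(M)$ and $E\log^2(M/m)=o(\log m)$, the risk is $W(m)-2A\,\Delta(M)\log m$, where $\Delta(M)$ is an entropy deficit. When the hazard is nonincreasing, $\Delta(M)$ is the Kullback–Leibler divergence of $M$ from the geometric distribution with the same mean.

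The closest earlier work is that of Lai (1987), who found the leading term $A(\log N)^2$ for a fixed horizon $N$, and of Chang and Lai (1987), who treated geometric discounting. The rule used here is Lai's, with $\lambda_t$ in place of $N$. The entropy effect is typically of order $\log m$, so a first-order theory cannot detect it. Atsidakou et al. (2023) give finite-sample Bayes bounds of Lai's order. Honda and Takemura (2015), Lattimore (2018) and Ren and Zhang (2024) refine the regret at a fixed parameter.

For general horizons, Berry and Fristedt (1985) develop the structural theory of discount sequences. Jobjörnsson and Christensen (2018) reduce the Brownian two-phase problem to optimal stopping. Sellke and Valiant (2026) show that Thompson sampling is within a factor of two of optimal for the number of inferior assignments. None of these determines the Bayes risk to the accuracy obtained here.

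Section 2 sets up the model, and Section 3 constructs the effective horizon. Section 4 derives the main results from two bounds, which are proved in Section 5.

## 2. General mathematical formulation.

Responses have density $\exp\{\theta x-\psi(\theta)\}$ with respect to a nondegenerate measure, and the natural parameter space is open. Index the family by its mean $p$, which ranges over an open interval $\mathcal J$. Write $\theta(p)$ for the natural parameter and $\sigma^2(p)$ for the variance. Let $I(p,q)$ be the Kullback–Leibler number, extended by continuity when $p$ is an endpoint of $\mathcal J$. For successes and failures, $\mathcal J=(0,1)$ and $\sigma^2(p)=p(1-p)$.

The means $(p_1,\dots,p_K)$, $K\ge2$, have a positive Lipschitz prior density $f$ on $[a,b]^K$, where $[a,b]\subset\mathcal J$. They need not be independent or exchangeable. Given the means, the treatments have independent i.i.d. sequences of responses.

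A *rule* assigns a treatment to each patient, using earlier responses and perhaps auxiliary randomization. Let $T_i(t)$ be the number of the first $t$ patients who receive treatment $i$. The expected loss on $N$ patients ("expected successes lost" in the Bernoulli case) is

$$r(N)=\sum_i E\{(\max_j p_j-p_i)\,T_i(N)\},$$

where the expectation includes the prior. The horizon $M$ is a positive integer with finite mean, independent of the means, responses and randomization. The Bayes risk is

$$R(M)=\inf E\,r(M),$$

the infimum being over all rules. Equivalently, patient $t$ has discount weight $P(M\ge t)$. Write $V(N)$ for $R(M)$ when $M\equiv N$.

Let $p_{-i}$ denote the means other than $p_i$, and let $q_i=\max_{j\ne i}p_j$. Write $f_i(x)$ for the value of $f$ when $p_i=x$ and $p_{-i}$ is held fixed. Put

$$w_i(\delta)=\frac{\delta f_i(q_i-\delta)}{I(q_i-\delta,q_i)},\qquad A_i=\sigma^2(q_i)f_i(q_i).$$

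The constants in (1) are $A=\frac12\sum_i\int A_i\,dp_{-i}$ and

$$B=\sum_i\int\Big[A_i\Big\{2+\log\frac{(q_i-a)^2}{8\sqrt\pi\,\sigma^2(q_i)}\Big\}+\int_0^{q_i-a}\Big\{w_i(\delta)-\frac{2A_i}{\delta}\Big\}d\delta\Big]dp_{-i}.$$

For a given treatment, let $S_n$ be the sum of its first $n$ responses $X_1,\dots,X_n$, and let $\bar X_n=S_n/n$. Put

$$G_n(q)=nI(\bar X_n,q)\,1\{\bar X_n<q\}.$$

Let $z(x)=1$ for $x<e$, and otherwise let

$$z(x)=\max\{1,\ \log x-\tfrac12\log\log x-\tfrac12\log16\pi\}.$$

This nondecreasing function is the asymptotic form of the boundary in Lai (1987), which goes back to Chernoff and Ray (1965). The *index* of the treatment is

$$J_n(\lambda)=\sup\{q\in\mathcal J:G_n(q)\le z(\lambda/n)\},\qquad J_0(\lambda)=\infty .$$

For $n\ge1$, one has $J_n(\lambda)\ge q$ exactly when $G_n(q)\le z(\lambda/n)$. Given a *schedule* $1\le\lambda_1\le\lambda_2\le\cdots$, the *index rule* gives patient $t$ a treatment whose current index, evaluated at $\lambda_t$, is largest.

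Some standard facts are recorded for later use. The positive constants $c$ and $C$ depend only on the family and the prior, and may change from line to line. On a compact neighborhood of $[a,b]$ in $\mathcal J$,

$$I(p,q)=\frac{(q-p)^2}{2\sigma^2(q)}\,e^{O(|q-p|)},\qquad |\partial_pI|+|\partial_qI|\le C|q-p|. \tag{2}$$

In particular, $w_i(\delta)-2A_i/\delta$ is bounded. The likelihood ratio $\Lambda_n(p,q)$ of mean $p$ to mean $q$ satisfies

$$\log\Lambda_n(p,q)=nI(p,q)+\{\theta(p)-\theta(q)\}(S_n-np)=nI(\bar X_n,q)-nI(\bar X_n,p). \tag{3}$$

Finally, for $p\in[a,b]$, $s>0$ and $0<y\le b-a$,

$$P_p\{|S_n-np|\ge y\max(n,s)\text{ for some }n\}\le2e^{-csy^2}. \tag{4}$$

To see this, apply the maximal inequality to $\exp\{\pm x(S_n-np)-nxy/2\}$. These are supermartingales when $x$ is a sufficiently small fixed multiple of $y$.

## 3. The effective horizon.

Plot the points $(x_t,y_t)=(E(M\wedge t),P(M\le t))$, $t\ge0$, together with $(E(M),1)$. The slope between consecutive points is the hazard $P(M=t)/P(M\ge t)$. Let $\mathcal C$ be the least concave majorant of the points. When $P(M\ge t)>0$, let $h_t$ be the slope of $\mathcal C$ on $[x_{t-1},x_t]$. The *effective horizon* is

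$$\lambda_t=1/h_t .$$

For a hazard sequence $g$, put $Q_g(t)=g_t\prod_{s<t}(1-g_s)$. Define

$$H(M)=\inf\{E[-\log Q_g(M)]:1\ge g_1\ge g_2\ge\cdots>0\}.$$

Let $H_0(\lambda)=\lambda\log\lambda-(\lambda-1)\log(\lambda-1)$ be the entropy of the geometric distribution on $\{1,2,\dots\}$ with mean $\lambda$. The *entropy deficit* is

$$\Delta(M)=H_0(E(M))-H(M).$$

Recall that $M$ is *new better than used in expectation* (NBUE) if $E(M-t)^+\le E(M)P(M>t)$ for all integers $t\ge0$.

The next theorem belongs to the theory of isotonic regression; see Marshall and Proschan (1965) and Barlow et al. (1972). A proof is included for completeness.

**Theorem 1.** *The effective horizon is finite, nondecreasing and at least one. Moreover:*

(i) *The formula $P(M'=t)=P(M\ge t)/\lambda_t$ defines a random variable $M'$ that is stochastically no larger than $M$. The variables $\lambda_{M'}$ and $\lambda_M$ have the same distribution, with mean $E(M)$.*

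(ii) *$H(M)=E\,H_0(\lambda_M)$.*

(iii) *$\Delta(M)\ge0$. The conditions "$\Delta(M)=0$", "$\lambda_t\equiv E(M)$" and "$M$ is NBUE" are equivalent.*

(iv) *If $M$ has nonincreasing hazard, then $h_t$ is that hazard and $H(M)$ is the Shannon entropy of $M$. In this case $\Delta(M)$ is the Kullback–Leibler divergence of $M$ from the geometric distribution with the same mean.*

**Proof.** Hazards are at most one, and the concave function $\mathcal C$ first reaches its maximum, one, at $E(M)$. So $1\ge h_1\ge h_2\ge\cdots>0$.

Next, $P(M'\le t)=\mathcal C(x_t)\ge P(M\le t)$. Equality holds wherever the slope changes, and in the limit. Hence every level set of $\lambda_t$ has the same probability under $M'$ as under $M$. Also $E\lambda_{M'}=\sum_t P(M\ge t)=E(M)$. This proves (i).

For (ii), exclude the trivial case $M\equiv1$, so that one may take $g_1<1$. The sequence $\phi_t=\log\{(1-g_t)/g_t\}$ is nondecreasing, so $E\phi_M\ge E\phi_{M'}$. Therefore

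$$\begin{aligned}E[-\log Q_g(M)]&=E\phi_M-\sum_tP(M\ge t)\log(1-g_t)\\&\ge\sum_tP(M\ge t)\{-h_t\log g_t-(1-h_t)\log(1-g_t)\}.\end{aligned}$$

The last sum is smallest at $g=h$, where it equals $E\,H_0(\lambda_{M'})$. By (i), the inequality is then an equality.

Since $H_0$ is strictly concave, $\Delta(M)\ge0$, with equality exactly when $\mathcal C$ is linear. Linearity says that $y_t\le x_t/E(M)$ for all $t$, which is the NBUE property. In case (iv), the plotted points already lie on a concave curve. The last assertion holds because the cross-entropy of $M$ relative to a geometric distribution depends only on $E(M)$. □

## 4. The Bayes risk for an arbitrary horizon.

The assumptions of Section 2 remain in force.

**Theorem 2.** *As $m\to\infty$, uniformly over all horizons with $E(M)\le m$,*

$$R(M)=E\,W(\lambda_M)+o(\log m).$$

*The index rule whose schedule is the effective horizon has risk $R(M)+o(\log m)$, with the same uniformity.*

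The proof rests on the next two theorems, which are proved in Section 5.

**Theorem 3.** *For each $\kappa>0$ there is a constant $C_\kappa$ such that, for every schedule and every $N$, the index rule satisfies*

$$r(N)\le W(\lambda_N)-(2A-\kappa)\log\lambda_N+C_\kappa+\sum_{t\le N}\frac{(2A+\kappa)\log\lambda_t+C_\kappa}{\lambda_t}.$$

**Theorem 4.** *Let $v=\log m$. For every rule there are a nondecreasing sequence $\alpha_t\ge0$ and a sequence $\beta_t\ge0$ such that*

$$r(N)\ge\alpha_N+\sum_{t\le N}\beta_t\quad\text{for all }N, \tag{5}$$

$$\alpha_t+\lambda\beta_t\ge W(\lambda)-o(v)\quad\text{whenever }1\le\lambda\le\min(m^2,v^4t). \tag{6}$$

*The error term is uniform in the rule, $t$ and $\lambda$ as $m\to\infty$.*

*Interpretation.* The loss has two parts. The first, $\alpha_t$, is what has been spent on evidence. The second accrues at rate $\beta_t$, because the evidence may be misleading. Evidence can be added later but its cost cannot be recovered. This is why the hazard must be made monotone.

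**Proof of Theorem 2: upper bound.** By Theorem 1(i), for any function $\phi\ge0$,

$$E\sum_{t\le M}\phi(\lambda_t)/\lambda_t=E\phi(\lambda_{M'})=E\phi(\lambda_M).$$

Theorem 3 therefore gives $E\,r(M)\le E\,W(\lambda_M)+2\kappa E\log\lambda_M+2C_\kappa$. Here $E\log\lambda_M\le\log m$ by Jensen's inequality, and $\kappa$ is arbitrary. □

**Proof of Theorem 2: lower bound.** By (5) and Theorem 1(i), every rule satisfies

$$E\,r(M)\ge E\alpha_M+\sum_tP(M\ge t)\beta_t\ge E(\alpha_{M'}+\lambda_{M'}\beta_{M'}).$$

The last integrand is nonnegative, and (6) applies to it outside two events.

The event $\lambda_{M'}>m^2$ contributes at most $Cv^2/m$ to $E|W(\lambda_{M'})|$, because $E\lambda_{M'}\le m$. The event $v^4M'<\lambda_{M'}\le m^2$ has probability at most $\sum_{t\le m^2}(v^4t)^{-1}\le Cv^{-3}$, and $|W(\lambda_{M'})|\le Cv^2$ on it. Hence

$$E\,r(M)\ge E\,W(\lambda_{M'})-o(v)=E\,W(\lambda_M)-o(v).\qquad\square$$

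**Corollary 1.** (i) *Uniformly over NBUE horizons with mean $m$, $R(M)=W(m)+o(\log m)$. In particular, $V(N)=W(N)+o(\log N)$.*

(ii) *Uniformly over horizons with $E(M)\le m$, $R(M)=E\,V(\lceil\lambda_M\rceil)+o(\log m)$. The same holds with $V(\lceil\lambda\rceil)$ replaced by the Bayes risk for a geometric horizon of mean $\lambda$.*

(iii) *The index rule with $\lambda_t\equiv m$ has risk at most $W(m)+o(\log m)$ for every horizon of mean $m$. Thus, to this accuracy, the geometric horizon is least favorable among horizons with a given mean.*

**Proof.** Part (i) follows from Theorems 1(iii) and 2. By (i), both risks mentioned in (ii) differ from $W(\lambda)$ by at most $\kappa\log\lambda+C_\kappa$, and this gives (ii). Part (iii) follows by taking expectations in Theorem 3. □

**Corollary 2 (the entropy law).** *If $m=E(M)\to\infty$ and $E\log^2(M/m)=o(\log m)$, then*

$$R(M)=W(m)-2A\,\Delta(M)\log m+o(\log m).$$

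**Proof.** Let $v=\log m$ and $Y=\log(\lambda_M/m)$. Markov's inequality gives $P(Y\ge s)\le e^{-s}$. The set $\{t:\lambda_t\le x\}$ is an initial segment, so

$$E(M;\lambda_M\le x)\le\sum_{t:\lambda_t\le x}P(M\ge t)=E(\lambda_{M'};\lambda_{M'}\le x)\le x.$$

Taking $x=me^{-2s}$ gives $P(Y\le-2s)\le P(M\le me^{-s})+e^{-s}$. Thus $EY^2=o(v)$, and consequently $E(1/\lambda_M)\to0$.

From (1),

$$W(\lambda_M)=W(m)+2AvY+O(Y^2+|Y|\log v),$$

and the remainder has expectation $o(v)$. Finally, $H_0(\lambda)=1+\log\lambda+O(1/\lambda)$, so Theorem 1(ii) gives $\Delta(M)=-EY+o(1)$. □

*Interpretation.* Suppose the parameter of a geometric horizon is itself uncertain and is given a prior. The resulting mixture has nonincreasing hazard. One should then run the index rule at the reciprocal of the current predictive hazard. Under the moment condition of Corollary 2, each unit of entropy by which the mixture falls short of the geometric distribution saves $2A\log m$ expected successes.

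The last corollary gives the price of a rough estimate of the horizon.

**Corollary 3.** *Fix $1<\rho\le e$ and let $y=(\log\rho)/(\rho-1)$. As $n\to\infty$,*

$$\inf_{\text{rules}}\ \max_{n\le N\le\rho n}\{r(N)-V(N)\}=2A(y-1-\log y)\log n+o(\log n).$$

*The index rule with the constant schedule $\lambda=n/y$ attains this value, to the stated accuracy.*

**Proof.** By Theorem 3 and Corollary 1(i), that rule has

$$r(N)-V(N)\le2A\{N/\lambda-1-\log(N/\lambda)\}\log n+o(\log n).$$

The expression in braces is convex in $N$, and equals $y-1-\log y$ at both $N=n$ and $N=\rho n$.

Conversely, let $M$ take the values $n$ and $\lfloor\rho n\rfloor$ and have mean $\lambda$. It is NBUE, because $(\rho-1)n\le\lambda$. So for every rule,

$$E\{r(M)-V(M)\}\ge W(\lambda)-E\,W(M)-o(\log n)=2A\,E\{M/\lambda-1-\log(M/\lambda)\}\log n-o(\log n).$$

The last expectation tends to $y-1-\log y$. □

For $\rho=2$ the excess is about $0.12A\log n$, against a total risk of about $A(\log n)^2$. This agrees with the insensitivity that Simons observed numerically in his model.

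## 5. Proofs of the two bounds.

Both proofs compare two mixtures of likelihood ratios. This device comes from the theory of open-ended tests (Robbins and Siegmund, 1970; Pollak, 1978). The correction $\frac12$ that appears below is familiar from nonlinear renewal theory (Woodroofe, 1982).

The following notation serves for both proofs. Let $\lambda$ be large, $u=\log\lambda$ and $\xi=u^{-1/10}$. Fix $i$ and $p_{-i}$, and abbreviate $q=q_i$, $\sigma^2=\sigma^2(q)$ and $w=w_i$. For $0<\delta\le q-a$, put

$$p=q-\delta,\qquad I=I(p,q),\qquad L=\log(\lambda\delta^2),\qquad D_n=S_n-np .$$

Let $\mathcal D$ be the set of these $\delta$ for which $L\ge u^{1/3}$. For $\delta\in\mathcal D$, put

$$\zeta=L-\tfrac32\log L-\log(8\sqrt\pi\,\sigma^2),$$

$$n^*=L/I,\qquad n_0=\lceil(1-\xi)n^*\rceil,\qquad n_1=\lceil(1+\xi)n^*\rceil,$$

$$\Gamma=\{|D_n|<c_0\xi\delta\max(n,n^*)\text{ for all }n\},$$

where $c_0$ is a small constant. On $\mathcal D$ one has $\xi^3L\ge1$ and $L\le u+C$. By (4),

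$$P_p(\Gamma^c)\le2\exp(-cu^{2/15}). \tag{7}$$

By (2) and (3), if $c_0$ is small enough, then on $\Gamma$,

$$|\log\Lambda_n(p,q')-nI|\le\xi L/4\qquad\text{for }n\le n_1,\ |q'-q|\le\delta/u^2. \tag{8}$$

All estimates below are uniform in $p_{-i}$ and $\delta$ over the ranges stated.

**Lemma 1.** *As $\lambda\to\infty$,*

$$\sum_i\iint_{\mathcal D}w\,d\delta\,dp_{-i}=2Au+o(u),\qquad\sum_i\iint_{\mathcal D}w\,(\zeta+\tfrac12)\,d\delta\,dp_{-i}=W(\lambda)+o(u).$$

*The values of $p_{-i}$ with $q$ within $u^{-2}$ of $a$ or $b$ contribute $O(1)$ to each sum.*

**Proof.** Those values have measure $O(u^{-2})$, and the inner integrals are $O(u^2)$. For the remaining values, write $w$ as $2A_i/\delta$ plus a bounded remainder, and note that $2\,d\delta/\delta=dL$. The first part contributes

$$A_i\int_{u^{1/3}}^{u+2\log(q-a)}(\zeta+\tfrac12)\,dL=A_i\Big[\frac{u^2}2-\frac32u\log u+u\Big\{2+\log\frac{(q-a)^2}{8\sqrt\pi\sigma^2}\Big\}\Big]+o(u)$$

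to the second inner integral. The remainder contributes $u\int_0^{q-a}(w-2A_i/\delta)\,d\delta+o(u)$. Similarly, the first inner integral is $A_iu+o(u)$. □

For the next lemma, $q$ is any point of $[a,b]$. Define

$$\Pi(\varepsilon,q,\lambda)=P_{q+\varepsilon}\{J_n(\lambda)<q\text{ for some }n\ge1\}.$$

**Lemma 2.** *As $\lambda\to\infty$, uniformly in $q$,*

$$\lambda\int_0^{b-q}\varepsilon\,\Pi\,d\varepsilon\le\{\sigma^2(q)+o(1)\}u,\qquad\lambda\int_0^{b-q}\varepsilon^2\,\Pi\,d\varepsilon=o(u).$$

*Also, $\Pi(\varepsilon,q,\lambda)\le Cu/(\lambda\varepsilon^2)$ for large $\lambda$ and $0<\varepsilon\le b-q$.*

**Proof.** Let $z_n=z(\lambda/n)$, and let $\tau$ be the first $n$ with $G_n(q)>z_n$, so that $\Pi=P_{q+\varepsilon}(\tau<\infty)$.

The event $\{G_n(q)>z_n\}$ has $P_q$-probability at most $e^{-z_n}$, by Chernoff's bound, and $e^{-z_n}\le Cn\sqrt u/\lambda$. On this event, $q-\bar X_n\ge c\min(1,\sqrt{z_n/n})$. Also, by convexity of $\psi$,

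$$\Lambda_n(q+\varepsilon,q)\le\exp[\{\theta(q+\varepsilon)-\theta(q)\}(S_n-nq)]. \tag{9}$$

A change of measure therefore gives

$$\lambda P_{q+\varepsilon}(\tau=n)\le Cn\sqrt u\,\exp\{-c\varepsilon\min(n,\sqrt{nz_n})\}. \tag{10}$$

Split the first integral according to three ranges of $\tau$.

*The range $\tau\le u^{5/4}$.* Here $z_n\ge u/2$. By (10), the contribution is at most

$$C\sqrt u\sum_{n\le u^{5/4}}(n^{-1}+u^{-1})=o(u).$$

*The range $\lambda/\sqrt u<\tau<\infty$.* Here $\bar X_n<q$ for some $n>\lambda/\sqrt u$. By (4), the contribution is $O(\sqrt u)$.

*The range $u^{5/4}<\tau\le\lambda/\sqrt u$.* For $n$ in this range, uniformly, $z_n\to\infty$ and $z_n/n\to0$. Define $\delta_n>0$ by $nI(q-\delta_n,q)=z_n$, so that $\delta_n^2\sim2\sigma^2z_n/n$. For a small constant $c_1$, put

$$F_n^+=\lambda\int_0^{b-q}\varepsilon\,\Lambda_n(q+\varepsilon,q)\,d\varepsilon,\qquad F_n^-=\int_{\lambda^{-1/2}}^{c_1}\frac{2\sigma^2}{\delta}\,\Lambda_n(q-\delta,q)\,d\delta .$$

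Evaluate these at $S_n=n(q-\delta_n)$. Since $n\delta_n\to\infty$, (9) gives

$$F_n^+\le(1+o(1))\frac{\lambda\sigma^4}{(n\delta_n)^2}=(1+o(1))\frac{\lambda\sigma^2}{2nz_n}.$$

By (3), $\log\Lambda_n(q-\delta,q)=z_n-nI(q-\delta_n,q-\delta)$. Integrating over $|\delta-\delta_n|\le z_n^{1/4}n^{-1/2}$ gives

$$F_n^-\ge(1-o(1))\frac{2\sigma^2}{\delta_n}e^{z_n}\sqrt{2\pi\sigma^2/n}=(1-o(1))\,2\sigma^2e^{z_n}\sqrt{\pi/z_n}.$$

By the definition of $z$, it follows that

$$\frac{F_n^+}{F_n^-}\le(1+o(1))\frac{\lambda e^{-z_n}}{4n\sqrt{\pi z_n}}=1+o(1).$$

The ratio increases with $S_n$, and $S_n<n(q-\delta_n)$ on $\{\tau=n\}$. So the same bound holds on that event. If $\Omega$ is the event that $\tau$ lies in this range, the contribution is

$$E_q(F_\tau^+;\Omega)\le(1+o(1))E_q(F_\tau^-;\Omega)\le(1+o(1))\int_{\lambda^{-1/2}}^{c_1}\frac{2\sigma^2}\delta\,d\delta=(1+o(1))\sigma^2u.$$

This proves the first assertion.

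For fixed $s>0$, summing (10) over $n$ shows that $\lambda\Pi\le C_s\sqrt u$ when $\varepsilon\ge s$. The second integral is thus at most $Csu+C_s\sqrt u$, which proves the second assertion. Finally, $\Pi$ is nonincreasing in $\varepsilon$, because the family is stochastically increasing. So the last assertion follows from the first. □

**Proof of Theorem 3.** Fix $\eta\in(0,\frac12)$. Suppose treatment $j$ is best, let $i\ne j$, and put $\delta=p_j-p_i$. Call an assignment of $i$ at time $t$ *misled* if the index $J_n(\lambda_t)$ of treatment $j$ is below $p_i+\eta\delta$ for some $n\ge1$. Otherwise call it *ordinary*.

*Step 1: misled assignments.* Substitute $x=p_i+\eta\delta$ and $\varepsilon=(1-\eta)\delta$, so that $dx\,d\varepsilon=(1-\eta)\,dp_i\,dp_j$. Let $f_{ij}(x)$ be the integral of $f$, with $p_i=p_j=x$, over the other coordinates in $[a,x]$. Then $\sum_{i\ne j}\int\sigma^2(x)f_{ij}(x)\,dx=2A$, the sum being over ordered pairs.

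Since $f$ is Lipschitz, the expected loss from a misled assignment at time $t$ is at most

$$(1-\eta)^{-2}\sum_{i\ne j}\int_a^b\!\int_0^{b-x}\varepsilon\,\Pi(\varepsilon,x,\lambda_t)\{f_{ij}(x)+C\varepsilon\}\,d\varepsilon\,dx .$$

Choose $\eta$ small enough, in terms of $\kappa$. By Lemma 2, this is then at most $\{(2A+\kappa)\log\lambda_t+C_\kappa\}/\lambda_t$. For the rest of this proof, constants may depend on $\eta$.

*Step 2: a rough bound for ordinary assignments.* Take $\lambda=\lambda_N$. It may be assumed large, since otherwise $r(N)\le(b-a)N\le C_\kappa\sum_{t\le N}\lambda_t^{-1}$.

For treatment $i$, let

$$\nu(\mu)=1+\sup\{n\ge0:\ n=0\text{ or }G_n(p+\eta\delta)\le z(\mu/n)\}.$$

At most $\nu(\mu)$ ordinary assignments of $i$ are made while $\lambda_t\le\mu$. If $n\ge C\delta^{-2}\log(e+\mu\delta^2)$, the inequality in this definition forces $\bar X_n\ge p+\eta\delta/2$. So by (4),

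$$P_p\{\nu(\mu)>s+1\}\le2e^{-cs\delta^2}\qquad\text{for }s\ge C\delta^{-2}\log(e+\mu\delta^2). \tag{11}$$

In particular, $\{E_p\nu(\lambda)^2\}^{1/2}\le C(1+L)/\delta^2$ when $L\ge0$.

Hence the values of $\delta$ with $0\le L<u^{1/3}$ contribute $O(u^{2/3})$ to the ordinary loss. Those with $L<0$ contribute at most $CN/\lambda\le C\sum_{t\le N}\lambda_t^{-1}$.

*Step 3: a sharp bound for $\delta\in\mathcal D$.* Put $q'=q-\delta/u^2$, $\mu=u^9/\delta^2$ and $\bar z=z(\lambda/n_0)$. By (2),

$$\bar z=\zeta+O(\xi+\delta),\qquad(1-\xi/2)L<\bar z<L .$$

Define

$$Y_n=\log\Lambda_n(p,q')+\frac{(1-\xi)D_n^2}{2\sigma^2(p)\,n_1},\qquad\tau=n_1\wedge\inf\{n:Y_n>\bar z\}.$$

With $c_0$ small, three facts hold on $\Gamma$:

* For $n<n_0$, (8) gives $Y_n\le(1-\xi/2)L$. So $\tau\ge n_0$.
* For $n_0\le n\le n_1$, (2) and (3) give $G_n(q')=\log\Lambda_n(p,q')+nI(\bar X_n,p)\ge Y_n$.
* For $n\ge n_1$, (2) gives $G_n(q')\ge n_1I(p+c_0\xi\delta,q')\ge L$.

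Thus, on $\Gamma$, the index $J_n(\lambda)$ of treatment $i$ is below $q'$ for $n=\tau$ and for all $n\ge n_1$.

Let $\Gamma_1$ be the event that $\Gamma$ occurs, that $\nu(\mu)\le n^*/2$, and that the best treatment has $J_n(\mu)\ge q'$ for every $n$. By (7), (11) and the last assertion of Lemma 2, $P(\Gamma_1^c)\le Cu^{-4}$.

On $\Gamma_1$, at most $\tau$ ordinary assignments of $i$ are made by time $N$. To see this, call $t$ *early* if $\lambda_t\le\mu$. At a later time $t\le N$, treatment $i$ cannot be chosen if its count equals $\tau$ or is at least $n_1$. If its count at the end of the early times is at most $\tau$, it therefore never exceeds $\tau$. Otherwise, the number of ordinary assignments is at most $n^*/2+(n_1-n_0)\le n_0\le\tau$.

Wald's first and second identities give

$$E_pY_\tau=\Big\{I(p,q')+\frac{1-\xi}{2n_1}\Big\}E_p\tau\ \ge\ \Big\{1+\frac{1-C\xi}{2L}\Big\}I\,E_p\tau .$$

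For $n\le n_1$, one has $E_p|Y_n-Y_{n-1}|^4\le C(\delta^4+n_1^{-2})\le C\delta^4$. Since $Y_{\tau-1}\le\bar z$,

$$E_pY_\tau\le\bar z+(Cn_1\delta^4)^{1/4}\le\bar z+C(u\delta^2)^{1/4}.$$

Off $\Gamma_1$, the number of ordinary assignments is at most $\nu(\lambda)$. By the Cauchy–Schwarz inequality, $I\,E\{\nu(\lambda);\Gamma_1^c\}\le C/u$. Altogether, the expected number of ordinary assignments of $i$ is at most

$$I^{-1}\big[\zeta-\tfrac12+C\{\xi+\delta+(u\delta^2)^{1/4}\}\big].$$

Multiply by $\delta f_i(p)$, integrate, and sum over $i$. Since $w\le C/\delta$, the error terms contribute $O(\xi u+u^{1/4})=o(u)$. By Lemma 1, the main term contributes $W(\lambda)-2Au+o(u)$. Adding the bounds from the three steps proves the theorem. □

**Proof of Theorem 4.** Let $\delta_i=q_i-p_i$ and $\varepsilon_i=p_i-q_i$. Define

$$\alpha_t=\sum_iE\{\delta_i\min(T_i(t),v^2/\delta_i^2);\ \delta_i>0\},$$

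$$\beta_t=\sum_iE\{\varepsilon_i;\ \varepsilon_i>0,\ T_i(t)\le v^2/\varepsilon_i^2,\ t\ge Kv^2/\varepsilon_i^2+1\}.$$

*Step 1: proof of (5).* Suppose $i$ is best, and put $s=v^2/\varepsilon_i^2$. Let $t^*$ be the last time in $\{0,\dots,N\}$ with $T_i(t^*)\le s$. Every other treatment has $\delta_j\ge\varepsilon_i$. So the loss not counted in $\alpha_N$ is

$$\sum_{j\ne i}\delta_j\{T_j(N)-v^2/\delta_j^2\}^+\ge\varepsilon_i(t^*-Ks)^+ .$$

At most $(t^*-Ks)^+$ times $t\le N$ satisfy the conditions in $\beta_t$. Taking expectations gives (5).

*Step 2: reduction of (6) to one treatment.* If $u<v^{1/3}$, then $W(\lambda)=o(v)$ and there is nothing to prove. So assume $v^{1/3}\le u\le2v$.

Fix $i$ and $p_{-i}$ with $a+u^{-2}\le q\le b-u^{-2}$, and let $T=T_i(t)$. This is a bounded stopping time for the responses to treatment $i$, once all other responses and the randomization are placed in the initial $\sigma$-field. Let $\varepsilon_0^2=2Kv^6/\lambda$. Since $\lambda\le v^4t$, the last condition in $\beta_t$ holds whenever $\varepsilon_i\ge\varepsilon_0$. Put

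$$\mathcal X=\int_{\mathcal D}w\,I\,E_p(T\wedge n_1)\,d\delta,\qquad\mathcal E=\lambda\int_{\varepsilon_0}^{b-q}\varepsilon f_i(q+\varepsilon)P_{q+\varepsilon}(T\le v^2/\varepsilon^2)\,d\varepsilon .$$

Because $n_1\le v^2/\delta^2$, one has $\alpha_t+\lambda\beta_t\ge\sum_i\int(\mathcal X+\mathcal E)\,dp_{-i}$, the integral being over these values of $p_{-i}$. By Lemma 1, it suffices to prove

$$\mathcal X+\mathcal E\ge\int_{\mathcal D}w\,(\zeta+\tfrac12)\,d\delta-o(u). \tag{12}$$

The right side is $O(u^2)$, so assume $\mathcal E\le u^3$. Note that $\delta/u^4\ge\varepsilon_0$ on $\mathcal D$, since $\lambda\delta^2\ge\exp(u^{1/3})$ and $v\le u^3$.

*Step 3: early abandonment is rare.* Let $\delta\in\mathcal D$. Since $\mathcal E\le u^3$, some $\varepsilon\in[\delta/(2u^3),\delta/u^3]$ satisfies $P_{q+\varepsilon}(T<n_0)\le Cu^9e^{-L}$. On $\Gamma\cap\{T<n_0\}$, (8) gives $\Lambda_T(p,q+\varepsilon)\le e^{(1-\xi/2)L}$. So the event $\Gamma_2=\Gamma\cap\{T\ge n_0\}$ satisfies

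$$P_p(\Gamma_2^c)\le P_p(\Gamma^c)+Cu^9e^{-\xi L/2}\le u^{-4}. \tag{13}$$

It follows that $I\,E_p(T\wedge n_1)\ge(1-2\xi)L\ge\zeta+\frac12-C\xi u$. Hence $\mathcal X$ supplies the part of (12) with $\delta>u^{-2}$, with error $O(\xi u\log u)=o(u)$.

*Step 4: small differences.* Let $\mathcal D_0=\{\delta\in\mathcal D:\delta\le u^{-2}\}$, and now define

$$F_n^+=\lambda\int_{\varepsilon_0}^{b-q}\varepsilon f_i(q+\varepsilon)\,\Lambda_n(q+\varepsilon,q)\,1\{n\le v^2/\varepsilon^2\}\,d\varepsilon,$$

$$F_n^-=\int_{\mathcal D_0}w(\delta')\,\Lambda_n(q-\delta',q)\,1\{n_0(\delta')\le n<n_1(\delta')\}\,d\delta' .$$

Changing measure twice gives

$$\mathcal E=E_qF_T^+\ge\int_{\mathcal D_0}w\,E_p(F_T^+/F_T^-;\ n_0\le T<n_1)\,d\delta . \tag{14}$$

Fix $\delta\in\mathcal D_0$ and $n_0\le n<n_1$, and suppose $\Gamma$ occurs. For $\xi\delta/L\le\varepsilon\le\delta/(\xi L)$,

$$\begin{aligned}\log\Lambda_n(q+\varepsilon,q)&=\{\theta(q+\varepsilon)-\theta(q)\}(D_n-n\delta)-nI(q,q+\varepsilon)\\&\ge-(1+C\xi)\,2L\varepsilon/\delta-C\xi,\end{aligned}$$

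where $\xi^3L\ge1$ was used. All these $\varepsilon$ lie in the range of integration of $F_n^+$, and its indicator equals one for them. Therefore

$$F_n^+\ge(1-C\xi)\,f_i(q)\,e^L/(4L^2). \tag{15}$$

On $\mathcal D_0$ one has $n^*=(1+O(u^{-2}))\,2\sigma^2L/\delta^2$, and $\log(L/\delta^2)$ has slope at most $-1$ as a function of $\log\delta$. Hence only values $\delta'=\delta(1+O(\xi))$ contribute to $F_n^-$. For these, $w(\delta')\le(1+C\xi)\,2\sigma^2f_i(q)/\delta$. With $x=\theta(q-\delta')-\theta(p)$, they also satisfy

$$\Lambda_n(q-\delta',q)\le\Lambda_n(p,q)\exp\{xD_n-(1-C\xi)n^*\sigma^2x^2/2\}.$$

Use $|d\delta'|\le(1+C\xi)\sigma^2|dx|$ and extend the integral to all real $x$. This gives

$$F_n^-\le(1+C\xi)\,2\sigma^2f_i(q)\sqrt{\pi/L}\ \Lambda_n(p,q)\exp\Big\{\frac{(1+C\xi)D_n^2}{2\sigma^2n^*}\Big\}. \tag{16}$$

Now let $\tau=T\wedge n_1$ and $\ell=\log\Lambda_\tau(p,q)$, and put

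$$\Psi=\ell+(F_T^+/F_T^-)\,1\{n_0\le T<n_1\},\qquad Z=\zeta-C\xi-\frac{(1+C\xi)D_\tau^2}{2\sigma^2n^*}.$$

On $\Gamma_2\cap\{T<n_1\}$, (15) and (16) give $\Psi\ge\ell+e^{Z-\ell}\ge Z+1$. On $\Gamma_2\cap\{T\ge n_1\}$, (8) gives $\Psi=\ell\ge L\ge Z+1$.

Off $\Gamma_2$, use $\Psi\ge\ell$ and $Z+1\le Cu$. Since $E_p\ell^2\le Cu^2$, (13) shows that $E_p\Psi\ge E_pZ+1-C/u$. By Wald's second identity,

$$E_pD_\tau^2=\sigma^2(p)E_p\tau\le(1+C\xi)\sigma^2n^*.$$

Consequently,

$$E_p\Psi\ge\zeta+\tfrac12-C\xi .$$

Finally, $E_p\ell=I\,E_p(T\wedge n_1)$. So by (14), the part of $\mathcal X$ over $\mathcal D_0$, together with $\mathcal E$, is at least $\int_{\mathcal D_0}w\,E_p\Psi\,d\delta$. Since $\xi\int_{\mathcal D_0}w\,d\delta=o(u)$, this proves (12). □

## 6. Concluding comments.

For the priors considered, and to within $o(\log m)$, the problem separates into two parts. The prior and the response family determine the function $W$. The horizon distribution determines the schedule $\lambda_t$. The same schedule is right for every such prior and every number of treatments.

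Several limitations remain. The compact cube excludes a uniform prior on all of $[0,1]^K$ for Bernoulli responses. The density assumption excludes Simons's two-point priors. His two-phase designs are among the rules allowed, so the lower bound applies to them, but the rule that attains it is fully adaptive. The results are asymptotic, and no accuracy is claimed at a particular horizon.

Independence of the horizon is also essential to the argument. Simons suggested that the number of patients might depend on how good the preferred treatment appears to be. It is not known whether an effective horizon exists for that model.

## References

Atsidakou, A., Kveton, B., Katariya, S., Caramanis, C. and Sanghavi, S. (2023). Finite-time logarithmic Bayes regret upper bounds. arXiv:2306.09136.

Barlow, R. E., Bartholomew, D. J., Bremner, J. M. and Brunk, H. D. (1972). *Statistical Inference under Order Restrictions.* Wiley, New York.

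Berry, D. A. and Fristedt, B. (1985). *Bandit Problems.* Chapman and Hall, London.

Chang, F. and Lai, T. L. (1987). Optimal stopping and dynamic allocation. *Adv. Appl. Probab.* **19** 829–853.

Chernoff, H. and Ray, S. N. (1965). A Bayes sequential sampling inspection plan. *Ann. Math. Statist.* **36** 1387–1407.

Honda, J. and Takemura, A. (2015). Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *J. Mach. Learn. Res.* **16** 3721–3756.

Jobjörnsson, S. and Christensen, S. (2018). Anscombe's model for sequential clinical trials revisited. *Sequential Analysis* **37**. arXiv:1712.05547.

Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.* **15** 1091–1114.

Lattimore, T. (2018). Refining the confidence level for optimistic bandit strategies. *J. Mach. Learn. Res.* **19**.

Marshall, A. W. and Proschan, F. (1965). Maximum likelihood estimation for distributions with monotone failure rate. *Ann. Math. Statist.* **36** 69–77.

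Pollak, M. (1978). Optimality and almost optimality of mixture stopping rules. *Ann. Statist.* **6** 910–916.

Ren, H. and Zhang, C.-H. (2024). On Lai's upper confidence bound in multi-armed bandits. arXiv:2410.02279.

Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* **41** 1410–1429.

Sellke, M. and Valiant, G. (2026). Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389.

Simons, G. *A random horizon model for sequential clinical trials.* Report, University of North Carolina.

Woodroofe, M. (1982). *Nonlinear Renewal Theory in Sequential Analysis.* SIAM, Philadelphia.
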